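\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asmp}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\Ffp}{\mathcal F^{\mathrm{fp}}_{K,s}}
\newcommand{\Fmr}{\mathcal F^{\mathrm{mr}}_{K,s}}
\newcommand{\Fdis}{\mathcal F^{\mathrm{dis}}_{K,s}}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{Minimax Rates in Diffusion Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion policy selects its action by running a stochastic differential equation with a $K$-Lipschitz drift. For learning such a policy from $n$ simulated scenarios on an $m$-dimensional state space, Vu, Xu, Zhang and Zhang give value gaps of order $\tO(n^{-2/(m+6)})$ for generic neural drifts and $\tO(n^{-2/(m+4)})$ for dissipative ones. We determine the minimax rate under their assumptions. Let $\gamma$ be the discount factor and $L$ the closed-loop Lipschitz constant of the dynamics. Put $\alpha=1$ if $\gamma L\le1$, and $\alpha=\log(1/\gamma)/\log L$ otherwise. The minimax value gap is then of order
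\[
K^{-1}+n^{-2/(m+4-2\alpha)}+n^{-1/2},
\]
with logarithmic corrections only when $\gamma L=1$ or $m=2\alpha$. For large $K$ this is polynomially smaller than both earlier rates, for all values of the parameters. It is attained by maximizing the same empirical value over a finite subclass of the same ReLU drifts, and the lower bound applies to every learner. For generic drifts, storing the weights to logarithmically many bits removes $K$ from the statistical error, and a two-sided quadratic Bellman gap then yields the optimal exponent. We also show that some restriction on the weights is needed: with arbitrary real weights, empirical value maximization can be inconsistent under these assumptions.
\end{abstract}

\section{Introduction}

Continuous-action reinforcement learning (RL) needs policy classes that are flexible and easy to sample from. Diffusion policies meet both needs by producing the action as the endpoint of a state-conditioned diffusion with a trainable drift \cite{chi,wanghunt}.

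Vu, Xu, Zhang and Zhang \cite{vxzz} measure the size of this class by the Lipschitz constant $K$ of the drift in the action variable, and show that the best value approximation error is of order $1/K$. Their main statistical result \cite[Theorem 4.2]{vxzz} concerns maximization of an empirical value, computed from $n$ scenarios, over ReLU drifts of size $s$. Up to logarithms, its bound on the value gap is
\begin{equation}\label{eq:old}
\frac1K+s^{-2/m}+\sqrt{\frac{sK}{n}},
\end{equation}
which leads to the rate $n^{-2/(m+6)}$. For dissipative drifts they replace the last term by $\sqrt{s/n}$ and obtain $n^{-2/(m+4)}$. They give no statistical lower bound, and they ask whether Bernstein-type concentration can improve \eqref{eq:old} under stronger assumptions. Two questions therefore remain:
\begin{enumerate}
\item \textbf{Optimal sample complexity:} What is the smallest value gap that can be guaranteed from $n$ scenarios?
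\item \textbf{Statistical cost of the budget:} Must the estimation error of a generic drift class grow with $K$?
\end{enumerate}
The main difficulty is that the assumptions allow unstable dynamics. Trajectories of two nearby policies may separate exponentially fast, so returns need not be Lipschitz in the policy.

\subsection{Our contributions}

We show that the minimax exponent is determined by $m$ and by one number $\alpha\in(0,1]$, defined in \eqref{eq:alpha}, which compares the speed of this separation with the speed of discounting.

First, we prove an improved oracle inequality with no additional assumption (Theorem~\ref{thm:main}). For a finite class of mean-reverting ReLU drifts, and when $m>2\alpha$ and $\gamma L\ne1$, it replaces \eqref{eq:old} by
\[
\frac1K+s^{-2/m}+\bigl(K^{-1/2}+s^{-1/m}\bigr)^{\alpha}\sqrt{\frac sn}+\frac sn .
\]
The resulting rate is $n^{-2/(m+4-2\alpha)}$. It equals $n^{-2/(m+2)}$ when $\gamma L<1$.

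Second, we prove a matching lower bound (Theorem~\ref{thm:lower}). It holds even if the learner knows the reward and can replay every action sequence on every scenario. This gives the minimax risk jointly in $n$ and $K$, up to constants if $m\neq2\alpha$ and up to one logarithm otherwise (Corollary~\ref{cor:minimax}).

Third, we improve the rates for the two larger classes of \cite{vxzz} when the weights have finite precision (Theorems~\ref{thm:generic} and~\ref{thm:dis}). None of our bounds grows with $K$. Table~\ref{tab} lists the exponents. Proposition~\ref{prop:counter} explains why we round the weights: for arbitrary real weights, even \eqref{eq:old} needs an extra hypothesis on the simulator.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccl}
\toprule
Drift class & Extra condition & \cite{vxzz} & This paper\\
\midrule
Generic & none & $\frac2{m+6}$ & $\frac2{m+4}$\\
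Generic & lower gap \eqref{eq:lowergap} & $\frac2{m+6}$ & $\frac2{m+4-2\alpha}$ (optimal)\\
Dissipative & none & $\frac2{m+4}$ & $\frac2{m+4-2\alpha'}\wedge\frac12$\\
Mean-reverting & none & $\frac2{m+4}$ & $\frac2{m+4-2\alpha}\wedge\frac12$ (optimal)\\
\bottomrule
\end{tabular}
\caption{Exponents of $1/n$ in the value gap. The last column uses finite-precision weights, and $0<\alpha'\le\alpha\le1$.}\label{tab}
\end{table}

\subsection{Related literature}

\paragraph{Theory of diffusion policies.}
The closest work is \cite{vxzz}. We take from it the model, the network class, the empirical value, the mean-reverting comparison drift, and the upper and lower bounds of order $1/K$. Our contribution concerns the dependence on $n$. Jiao et al.\ \cite{jiao} give finite-sample bounds for a diffusion actor--critic method under coverage conditions, in a different data model.

\paragraph{Policy search from reusable scenarios.}
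Evaluating all policies on common random numbers goes back to \cite{kmn,pegasus}; see also \cite{bt}. Ng and Jordan \cite[Theorem 2]{pegasus} showed that an irregular simulator can destroy uniform convergence. Proposition~\ref{prop:counter} shows that this can still happen under mean-square Lipschitz continuity.

\paragraph{H\"older continuity of value functions.}
The exponent $\log(1/\gamma)/\log L$ is known to govern the regularity of discounted value functions \cite{maran,fractal,harder}. Lemma~\ref{lem:stab} is a mean-square version of these estimates for random returns. Our lower bound uses the clipped linear dynamics of \cite[Example 2]{maran} as a component. To our knowledge, the minimax rate obtained here from this exponent is new.

\paragraph{Fast rates and nonparametric tools.}
We use chaining over sieves \cite{shenwong}, variance--risk inequalities \cite{mt}, and Assouad's method \cite{tsybakov}. Chaining over Lipschitz policies appears for one-step online problems in \cite{chaining}. Wang, Blanchet and Glynn \cite{wbg} derive fast policy regret rates from the growth of $Q^\star$ and the H\"older regularity of the error of a given estimate of $Q^\star$. We assume no such estimate.

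\subsection{Roadmap}
Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:concl} lists what remains open. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_{L^p}=(\E\|Z\|^p)^{1/p}$. Constants $c,C>0$, including those implicit in $\asymp$, may depend on $m,d,\gamma,T,\mu_0$ and on the constants in the assumptions and drift classes. They never depend on $n,K,s,\delta$ or on the particular MDP. We always take $n,K,s\ge1$ and $\delta\in(0,1)$.

\section{Preliminaries on MDP and drift classes}\label{sec:prelim}

\paragraph{Markov decision process.}
The MDP has state space $\cX=[0,1]^m$, action space $\R^d$, reward $r$, discount factor $\gamma\in[0,1)$ and initial law $\rho$. From $(x,a)$ it moves to $\Phi(x,a,U)$, where $\Phi$ is measurable and the seed $U$ is uniform on $[0,1]$. Let $V^\star$ and $Q^\star$ be the optimal value functions, assumed measurable. The value gap of a Markov policy $\pi$ is $\cR(\pi):=V^\star(\rho)-V^\pi(\rho)$. All constants in the following assumptions are positive.

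\begin{asmp}[Optimal selector and Bellman gap]\label{as:g}
Let $\cG$ be the set of $L_g$-Lipschitz maps $g:\cX\to\R^d$ with $\|g\|_\infty\le R_0$. For some $g^\star\in\cG$ and all $(x,a)$,
\[
0\le V^\star(x)-Q^\star(x,a)\le L_Q\|a-g^\star(x)\|^2 .
\]
\end{asmp}

\begin{asmp}[Environment]\label{as:env}
We have $|r|\le r_{\max}$, and for all $x,x',a,a'$,
\begin{align}
|r(x,a)-r(x',a')|&\le L_r\bigl(\|x-x'\|+\|a-a'\|\bigr),\notag\\
\|\Phi(x,a,U)-\Phi(x',a',U)\|_{L^2}&\le L\max\bigl\{\|x-x'\|,\ \|a-a'\|/L_g\bigr\}.\label{eq:Phi}
\end{align}
\end{asmp}

\paragraph{Diffusion policies.}
Fix $T>0$ and a law $\mu_0$ with finite second moment. At state $x$, a drift $f$ produces the action $A^f(x;\zeta,B):=\bar a_T$, where
\begin{equation}\label{eq:sde}
d\bar a_t=f(t,\bar a_t,x)\,dt+\sigma(t,\bar a_t,x)\,dB_t,\qquad \bar a_0=\zeta\sim\mu_0 .
\end{equation}
We say that $f$ has budget $K$ if it is $K$-Lipschitz in $a$ and $f(\cdot,0,x)$ is integrable for every $x$. We identify a drift $f$, or a selector $g:\cX\to\R^d$, with the policy it induces.

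\begin{asmp}[Volatility]\label{as:vol}
The map $\sigma$ is Lipschitz in $(a,x)$, uniformly in $t$, and $\kappa I_d\preceq\sigma\sigma^\top\preceq\Lambda I_d$.
\end{asmp}

Assumptions~\ref{as:g}--\ref{as:vol} are the hypotheses of \cite[Theorem 4.2]{vxzz}. There, the right side of \eqref{eq:Phi} is written $L_P^x\|x-x'\|+L_P^a\|a-a'\|$, which gives \eqref{eq:Phi} with $L=L_P^x+L_P^aL_g$. Where explicitly stated, we also use the lower gap condition
\begin{equation}\label{eq:lowergap}
V^\star(x)-Q^\star(x,a)\ge\lambda\bigl(\|a-g^\star(x)\|^2\wedge1\bigr)\quad\text{for all }(x,a),
\end{equation}
with $\lambda>0$. This is the single-well case of the condition in \cite[Theorem 3.4]{vxzz}.

\paragraph{Scenarios and empirical value.}
A scenario $\xi=(X_0,(\zeta_j,B_j,U_j)_{j\ge0})$ consists of $X_0\sim\rho$ and copies of $\zeta$, $B$ and $U$, all independent. A drift is run on $\xi$ by setting $A_j=A^f(X_j;\zeta_j,B_j)$ and $X_{j+1}=\Phi(X_j,A_j,U_j)$. A selector is run in the same way with $A_j=g(X_j)$. In either case the return is $G_\pi(\xi):=\sum_j\gamma^jr(X_j,A_j)$. Let $P$ be the law of $\xi$ and $P_n$ the empirical law of $n$ independent scenarios. The empirical value is $\widehat V_n(\pi):=P_nG_\pi$.

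\paragraph{ReLU drift classes.}
Fix $\ell_1\ge R_0$, $\ell_2\ge2\sqrt{md}\,L_g$, and a constant $C_0$ that is sufficiently large in terms of $(m,d,R_0)$. Let $\cF_{K,s}$ consist of the drifts $K\Psi(t,a,x)$, where $\Psi$ is a ReLU network such that:
\begin{itemize}
\item it has depth at most $C_0\log(es)$, width at most $C_0s$, and at most $C_0s\log(es)$ nonzero parameters, each bounded by $(es)^{C_0}$;
\item it is $1$-Lipschitz in $a$ and $\ell_2$-Lipschitz in $x$, and $\|\Psi(t,0,x)\|\le\ell_1$.
\end{itemize}
This is the class of \cite{vxzz}, with its dimensional factors merged into $C_0$.

The \emph{finite-precision class} $\Ffp\subset\cF_{K,s}$ is obtained by requiring all parameters to lie in $2^{-\mathsf b}\mathbb Z$, where $\mathsf b:=\lceil\log_2(s+s/L_g)\rceil$. There are at most $\exp(C\log^2(es))$ architectures, and each nonzero parameter has at most $(es)^C$ possible positions and values. Hence
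\begin{equation}\label{eq:card}
\log|\Ffp|\le Cs\log^2(es).
\end{equation}
Put $h_{K,s}:=K^{-1/2}+s^{-1/m}$.

\begin{lem}[A mean-reverting subclass]\label{lem:mr}
Under Assumption~\ref{as:vol}, there is a set $\Fmr\subset\Ffp$ of drifts of the form $K(v(x)-a)$, determined by $K$, $s$ and $\cG$, with $\log|\Fmr|\le Cs$ and the following property. For every $g\in\cG$ there is $f\in\Fmr$, and for every $f\in\Fmr$ there is $g\in\cG$, such that
\begin{equation}\label{eq:close}
\sup_{x\in\cX}\|A^f(x)-g(x)\|_{L^2}\le Ch_{K,s}.
\end{equation}
\end{lem}
The proof is in Appendix~\ref{app:mr}.

\paragraph{The discounted modulus.}
For $h\ge0$ define
\begin{equation}\label{eq:alpha}
\omega(h):=(1-\gamma)\sum_{j\ge0}\gamma^j\min\{L^jh,1\},\qquad
\alpha:=\begin{cases}1,&\gamma L\le1,\\[2pt] \frac{\log(1/\gamma)}{\log L},&\gamma L>1.\end{cases}
\end{equation}
The function $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$. For $y,z>0$ it satisfies
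\begin{equation}\label{eq:omega}
(1-\gamma)(z\wedge1)\le\omega(z)\le1,\qquad \omega(y)\le\omega(z)\max\{1,y/z\}.
\end{equation}
Split the sum at the first $j$, if any, with $L^jh\ge1$. For $0<h\le1$ this gives $\omega(h)\asymp h^\alpha$ if $\gamma L\ne1$, and $\omega(h)\asymp h\log(e/h)$ if $\gamma L=1$.

By \eqref{eq:omega}, $h^{2+m/2}/\omega(h)$ increases strictly from $0$ and is at least $1$ at $h=1$. So there is a unique $h_n\in(0,1]$ with
\begin{equation}\label{eq:hn}
h_n^2=\frac{\omega(h_n)}{\sqrt{nh_n^m}},\qquad\text{and}\qquad
h_n^2\asymp\begin{cases}n^{-2/(m+4-2\alpha)},&\gamma L\ne1,\\ (\log^2(en)/n)^{2/(m+2)},&\gamma L=1.\end{cases}
\end{equation}
We set
\[
\varepsilon_n:=h_n^2\vee n^{-1/2},\qquad s_n:=\lceil h_n^{-m}\rceil,\qquad
\chi_n:=\begin{cases}\log(en),&m=2\alpha,\\1,&m\ne2\alpha.\end{cases}
\]

\section{Upper bounds on the finite-sample value gap}\label{sec:upper}

\subsection{Oracle inequality for mean-reverting drifts}

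Let $\pi$ be a drift or a selector, with trajectory $(X_j,A_j)$. We measure its distance to $g\in\cG$ by
\[
\Delta(\pi,g)^2:=(1-\gamma)\sum_{j\ge0}\gamma^j\,\E\bigl[\|A_j-g(X_j)\|^2\wedge1\bigr].
\]

\begin{lem}[Return stability]\label{lem:stab}
Under Assumption~\ref{as:env}, for every such $\pi$ and every $g\in\cG$,
\[
\|G_\pi-G_g\|_{L^2}\le C\,\omega\bigl(\Delta(\pi,g)\bigr).
\]
\end{lem}

The proof is in Appendix~\ref{app:stab}. The lemma requires no regularity of $\pi$. By comparing diffusion policies only with selectors, we avoid the Gronwall factor $e^{CKT}$ that is responsible for the $K$ under the square root in \eqref{eq:old}. Define
\[
I(s):=\sum_{k\ge0:\ 2^{km}\le s}2^{km/2}\,\omega(2^{-k}).
\]

\begin{thm}[Improved finite-sample oracle inequality]\label{thm:main}
Let Assumptions~\ref{as:g}--\ref{as:vol} hold, and let $\widehat f$ maximize $\widehat V_n$ over $\Fmr$. With probability at least $1-\delta$,
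\begin{equation}\label{eq:main}
\cR(\widehat f)\le C\left[\frac1K+s^{-2/m}+\frac{\omega(h_{K,s})\sqrt s+I(s)}{\sqrt n}+\frac sn+\sqrt{\frac{\log(2/\delta)}n}\right].
\end{equation}
For $s=s_n$ and every $K\ge1$, this gives
\begin{equation}\label{eq:rate}
\cR(\widehat f)\le C\left[\frac1K+\chi_n\varepsilon_n+\sqrt{\frac{\log(2/\delta)}n}\right].
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main}. At resolution $h$ the class $\cG$ has entropy of order $h^{-m}$, but changing a selector by $h$ moves the return by only $\omega(h)$ in $L^2$. This resolution therefore contributes $\omega(h)/\sqrt{nh^m}$ to the estimation error. Equation \eqref{eq:hn} balances that contribution against the approximation error $h^2$.

\begin{rmk}[Size of the improvement]
Since $\alpha>0$, the exponent $\frac2{m+4-2\alpha}\wedge\frac12$ is always strictly larger than $\frac2{m+4}$. For $m\ge3$ and $\gamma L\ne1$, a value gap $\epsilon$ is reached with order $\epsilon^{-(m/2+2-\alpha)}$ scenarios and any $K\ge1/\epsilon$. The two bounds of \cite{vxzz} require $\epsilon^{-(m/2+3)}$ and $\epsilon^{-(m/2+2)}$ scenarios, up to logarithms.
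\end{rmk}

\subsection{Generic and dissipative drifts}

For $p>0$ let $\psi(p):=z^2$, where $z>0$ is the unique solution of $z^2=\omega(z)\sqrt p$. By \eqref{eq:omega}, $\psi$ is increasing and $\psi(bp)\le b\psi(p)$ for $b\ge1$. For $p\le1$ we have $\psi(p)\asymp p^{1/(2-\alpha)}$ if $\gamma L\ne1$, and $\psi(p)\asymp p\log^2(e/p)$ if $\gamma L=1$.

\begin{thm}[Generic drifts]\label{thm:generic}
Let Assumptions~\ref{as:g}--\ref{as:vol} hold, let $\widehat f$ maximize $\widehat V_n$ over $\Ffp$, and put $p:=(s\log^2(es)+\log(2/\delta))/n$. With probability at least $1-\delta$:
\begin{itemize}
\item[(i)] $\cR(\widehat f)\le C\,[K^{-1}+s^{-2/m}+\sqrt p\,]$;
\item[(ii)] if \eqref{eq:lowergap} also holds, then $\cR(\widehat f)\le C\,[K^{-1}+s^{-2/m}+\psi(p)]$.
\end{itemize}
For the maximizer over $\Fmr$, the same bounds hold with $p:=(s+\log(2/\delta))/n$.
\end{thm}

The proof is in Appendix~\ref{app:generic}. Taking $s\asymp n^{m/(m+4)}$ in (i) gives $C/K+\tO(n^{-2/(m+4)})$. Since $\psi(h_n^{-m}/n)=h_n^2$, taking $s=s_n$ in (ii) gives $C/K+\tO(n^{-2/(m+4-2\alpha)})$. This answers the question of \cite{vxzz} about Bernstein-type bounds, without dissipativity of the drift or stability of the dynamics.

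Next fix $\nu\in(0,1]$, and let $\Fdis$ consist of the $f\in\cF_{K,s}$ with
\[
\langle a-a',f(t,a,x)-f(t,a',x)\rangle\le-\nu K\|a-a'\|^2\quad\text{for all }t,x,a,a'.
\]
Define $\omega'$ and $\alpha'>0$ by \eqref{eq:alpha}, with $L':=L\ell_2/(\nu L_g)$ in place of $L$.

\begin{thm}[Dissipative drifts]\label{thm:dis}
Let Assumptions~\ref{as:g}--\ref{as:vol} hold, and take $s=\lceil n^{m/(m+4-2\alpha')}\rceil$. Let $\widehat f$ be a measurable $n^{-1/2}$-maximizer of $\widehat V_n$ over either
\begin{itemize}
\item[(a)] the class $\Fdis\cap\Ffp$; or
\item[(b)] the whole class $\Fdis$, provided that $\sigma$ depends only on $t$ and the Lipschitz bound \eqref{eq:Phi} holds for each fixed seed.
\end{itemize}
Then, with probability at least $1-\delta$,
\[
\cR(\widehat f)\le C\left[\frac1K+\bigl(n^{-2/(m+4-2\alpha')}+n^{-1/2}\bigr)\log^5(en)+\sqrt{\frac{\log(2/\delta)}n}\right].
\]
\end{thm}

The proof is in Appendix~\ref{app:dis}. Case (b) is the dissipative estimator of \cite{vxzz}, with no rounding.

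\subsection{Role of finite precision}

Condition \eqref{eq:Phi} is unaffected if $\Phi(x,a,\cdot)$ is changed on a null set that depends on $(x,a)$. A maximizer over a continuum of drifts can exploit such null sets.

\begin{prop}[Inconsistency with real weights]\label{prop:counter}
There is an instance with $m=d=1$ that satisfies Assumptions~\ref{as:g}--\ref{as:vol} and \eqref{eq:lowergap} and has the following property. For every fixed $s$ and every sufficiently large fixed $K$, any $n^{-1/2}$-maximizers $\widehat f_n$ of $\widehat V_n$ over $\cF_{K,s}$ satisfy $\liminf_{n}\cR(\widehat f_n)\ge1/8$ almost surely.
\end{prop}

The proof is in Appendix~\ref{app:counter}.

\begin{rmk}[Consequence for the earlier bound]
As $n\to\infty$, the bound of \cite[Theorem 4.2]{vxzz} tends to a limit of order $K^{-1}+s^{-2/m}$. That theorem therefore needs a further hypothesis on $\Phi$ or on the weights. Its proof controls covering numbers in $L^2(P)$, while the symmetrization step calls for $L^2(P_n)$. Our example is measure-theoretic and says nothing about simulators that are Lipschitz for each seed. Theorem~\ref{thm:generic}(i) shows that rounding both restores and improves the bound under the original assumptions.
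\end{rmk}

\section{Matching lower bound}\label{sec:lower}

Fix $\gamma\in(0,1)$, $T$, $\mu_0$, and a volatility satisfying Assumption~\ref{as:vol}. Let $\mathfrak M$ be the set of MDPs $(r,\Phi,\rho)$ satisfying Assumptions~\ref{as:g} and~\ref{as:env} with given constants. Let $\mathfrak M_\lambda\subset\mathfrak M$ consist of those that also satisfy \eqref{eq:lowergap}.

A \emph{learner} is a measurable, possibly randomized, rule that returns a Markov policy $\widehat\pi$. It is given $r$, $\rho$, the $n$ scenarios including their seeds, and the states that every action sequence produces on each scenario. In particular it can evaluate $\widehat V_n$ at every drift, so all estimators above and in \cite{vxzz} are learners.

\begin{thm}[Lower bound for all learners]\label{thm:lower}
Let $\lambda_0:=\frac\gamma2\min\{r_{\max},L_r/2,L_Q/2\}$. There is $c>0$ such that for every $n\ge1$, every $\lambda\in(0,\lambda_0]$ and every learner,
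\[
\sup_{\mathfrak M}\E\,\cR(\widehat\pi)\ge c\,\varepsilon_n,\qquad
\sup_{\mathfrak M_\lambda}\E\,\cR(\widehat\pi)\ge c\,h_n^2 .
\]
The hard instances have uniform $\rho$ and satisfy \eqref{eq:Phi} for each fixed seed.
\end{thm}

The proof is in Appendix~\ref{app:lower}. We hide one sign in each of about $h^{-m}$ cells. In a cell, the first action interacts with a slightly biased coin and displaces the next state by order $h$, which is the most that \eqref{eq:Phi} allows. The later dynamics turn this displacement into a change of order $\omega(h)$ in value. A bias of order $(nh^m)^{-1/2}$ cannot be detected reliably, and it costs $\omega(h)/\sqrt{nh^m}$.

Let $\mathsf R_{n,K}(\mathfrak M):=\inf\sup_{\mathfrak M}\E\,\cR(\widehat\pi)$, where the infimum is over learners that return a diffusion policy of budget $K$.

\begin{cor}[Minimax risk in $n$ and $K$]\label{cor:minimax}
Fix $\lambda\in(0,\lambda_0]$. For all $n,K\ge1$,
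\[
c\Bigl(\frac1K+\varepsilon_n\Bigr)\le\mathsf R_{n,K}(\mathfrak M)\le C\Bigl(\frac1K+\chi_n\varepsilon_n\Bigr),
\qquad
\mathsf R_{n,K}(\mathfrak M_\lambda)\asymp\frac1K+h_n^2 .
\]
\end{cor}
The proof is in Appendix~\ref{app:cor}.

\begin{rmk}[Separate state and action constants]\label{rmk:sep}
Suppose positive constants $L_P^x$ and $L_P^a$ are prescribed separately, as in \cite{vxzz}. The upper bounds hold with $L=L_P^x+L_P^aL_g$. The lower bounds hold with $L=L_P^x$, because the action constant $2\eta$ in \eqref{eq:hardlip} can be made as small as we wish. If $\gamma(L_P^x+L_P^aL_g)<1$, both give $\alpha=1$, so Corollary~\ref{cor:minimax} also holds in that parametrization.
\end{rmk}

\section{Conclusion}\label{sec:concl}

Under the assumptions of \cite{vxzz}, the minimax exponent of diffusion policy learning is $\frac2{m+4-2\alpha}\wedge\frac12$. It is attained with every sufficiently large drift budget. A lower Bellman gap removes the cap at $\frac12$ and makes generic finite-precision drifts optimal up to logarithms.

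Some questions remain. Without \eqref{eq:lowergap}, our bounds differ by one logarithm when $m=2\alpha$, and we do not know the exact rate of the maximizer over the generic class. For unstable dynamics, the rate is sharp in the joint constant $L$; we have not determined it for separately prescribed $L_P^x$ and $L_P^a$. Finally, we do not track how constants depend on dimension, and we do not analyze optimization error, which may still grow with $K$.

\begin{thebibliography}{99}
\bibitem{bt} P.~Bartlett and A.~Tewari. Sample complexity of policy search with known dynamics. \emph{NIPS}, 2006.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{chaining} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
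\bibitem{chi} C.~Chi et al. Diffusion policy: Visuomotor policy learning via action diffusion. \emph{Robotics: Science and Systems}, 2023.
\bibitem{harder} H.~Harder and S.~Peitz. On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432, 2024.
\bibitem{jiao} Y.~Jiao, L.~Kang, J.~Z.~Yang and J.~Ying. Schr\"odinger--F\"ollmer actor--critic: Diffusion policy improvement with finite-sample analysis. arXiv:2609.33239, 2026.
\bibitem{kmn} M.~Kearns, Y.~Mansour and A.~Ng. Approximate planning in large POMDPs via reusable trajectories. \emph{NIPS}, 1999.
\bibitem{kt} A.~Kolmogorov and V.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14, 1959.
\bibitem{mt} E.~Mammen and A.~Tsybakov. Smooth discrimination analysis. \emph{Ann. Statist.}, 27, 1999.
\bibitem{maran} D.~Maran, A.~M.~Metelli and M.~Restelli. Tight performance guarantees of imitator policies with continuous actions. \emph{AAAI}, 2023. arXiv:2212.03922.
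\bibitem{pegasus} A.~Ng and M.~Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. \emph{UAI}, 2000.
\bibitem{shenwong} X.~Shen and W.~H.~Wong. Convergence rate of sieve estimates. \emph{Ann. Statist.}, 22, 1994.
\bibitem{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{vdv} A.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{vxzz} V.~Vu, R.~Xu, J.~Zhang and Y.~Zhang. Expressivity and statistical trade-offs in diffusion policy learning. arXiv:2607.07967, 2026.
\bibitem{wbg} S.~Wang, J.~Blanchet and P.~Glynn. Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361, 2026.
\bibitem{fractal} T.~Wang, S.~Herbert and S.~Gao. Fractal landscapes in policy optimization. \emph{NeurIPS}, 2023.
\bibitem{wanghunt} Z.~Wang, J.~Hunt and M.~Zhou. Diffusion policies as an expressive policy class for offline reinforcement learning. \emph{ICLR}, 2023.
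\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\subsection{Auxiliary facts}

We use three classical results.
\begin{itemize}
\item[(F1)] \emph{Entropy of Lipschitz maps} \cite{kt}. For $0<h\le1$, the class $\cG$ contains an $h$-net for $\|\cdot\|_\infty$ of log-cardinality at most $Ch^{-m}$.
\item[(F2)] \emph{Bernstein's inequality with a union bound} \cite[Chapter 2]{blm}. Let $Z_1,\dots,Z_N$ be functions of $\xi$ bounded by a constant. With probability at least $1-\delta$, for all $k$,
\[
|(P_n-P)Z_k|\le C\|Z_k\|_{L^2}\sqrt{\frac{\log(2N/\delta)}n}+C\frac{\log(2N/\delta)}n .
\]
Integrating over $\delta$ gives the same bound for $\E\max_k|(P_n-P)Z_k|$, with $\delta=1$ and with $\max_k\|Z_k\|_{L^2}$ on the right.
\item[(F3)] \emph{Bounded differences} \cite[Theorem 6.2]{blm}. For a countable class of functions bounded by a constant, $\sup_Z|(P_n-P)Z|$ exceeds its mean by at most $C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.
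\end{itemize}
All returns are bounded by $r_{\max}/(1-\gamma)$, so (F2) and (F3) apply to returns and their differences.

Since $\E\,Q^\star(X_j,A_j)=\E[r(X_j,A_j)+\gamma V^\star(X_{j+1})]$, a telescoping sum gives
\begin{equation}\label{eq:perf}
\cR(\pi)=\sum_{j\ge0}\gamma^j\,\E\bigl[V^\star(X_j)-Q^\star(X_j,A_j)\bigr].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mr}}\label{app:mr}

We round the interpolant used in \cite[Lemma 4.1]{vxzz}. Let $N=\lfloor s^{1/m}\rfloor$. The nodal basis of the Kuhn triangulation of $\cX$ with mesh $1/N$ consists of the functions $\varphi(Nx-k)$, $k\in\{0,\dots,N\}^m$, where
\[
\varphi(z)=\bigl(1-\max\{0,z_1,\dots,z_m\}+\min\{0,z_1,\dots,z_m\}\bigr)_+ .
\]
Each is a ReLU network whose size depends only on $m$, with integer parameters bounded by $CN$.

For $g\in\cG$, round every coordinate of $g(k/N)$ toward zero to a multiple of $2^{-\mathsf b}$, and call the result $g_k$. Note that $2^{-\mathsf b}\le L_g/N$. Put $v_g(x)=\sum_kg_k\varphi(Nx-k)$. The basis is a nonnegative partition of unity, so $\|v_g\|_\infty\le R_0$ and $\|v_g-g\|_\infty\le Cs^{-1/m}$.

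On each simplex, every entry of the Jacobian of $v_g$ is $N$ times a difference of rounded values at two nodes at distance $1/N$. Rounding toward zero increases such a difference by at most $2^{-\mathsf b}$. Thus every entry is at most $2L_g$ in absolute value, and $\mathrm{Lip}(v_g)\le2\sqrt{md}\,L_g\le\ell_2$. There are at most $2^ms$ nodes, and $-a=(-a)_+-a_+$. Hence $f_g:=K(v_g(x)-a)$ belongs to $\Ffp$.

For this drift, as in \cite[Lemma 3.1]{vxzz}, It\^o's formula gives
\[
\frac d{dt}\E\|\bar a_t-v_g(x)\|^2\le-2K\,\E\|\bar a_t-v_g(x)\|^2+d\Lambda .
\]
Therefore $\E\|\bar a_T-v_g(x)\|^2\le Ce^{-2KT}+d\Lambda/(2K)\le C/K$, and the pair $(f_g,g)$ satisfies \eqref{eq:close}. Let $\Fmr$ consist of the drifts $f_g$ with $g$ in the $s^{-1/m}$-net of (F1). The claims follow from the triangle inequality. \qed

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

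Let $(X_j,A_j)$ and $(Y_j,g(Y_j))$ be the trajectories of $\pi$ and $g$ on the same scenario. Put
\[
D_j=\|X_j-Y_j\|_{L^2},\qquad b_j^2=\E\bigl[\|A_j-g(X_j)\|^2\wedge1\bigr].
\]
Write $X_{j+1}-Y_{j+1}$ as the sum of
\[
\Phi(X_j,A_j,U_j)-\Phi(X_j,g(X_j),U_j)\quad\text{and}\quad\Phi(X_j,g(X_j),U_j)-\Phi(Y_j,g(Y_j),U_j).
\]
The seed $U_j$ is independent of $(X_j,A_j,Y_j)$, so \eqref{eq:Phi} applies conditionally on these variables. Since $\cX$ is bounded, the first difference has $L^2$ norm at most $Cb_j$. Since $g$ is $L_g$-Lipschitz, the second has $L^2$ norm at most $LD_j$. Thus $D_{j+1}\le LD_j+Cb_j$. Together with $D_0=0$ and $D_j\le\sqrt m$, this yields
\begin{equation}\label{eq:sumD}
D_j\le C\sum_{i<j}\min\{L^{j-1-i}b_i,1\},\qquad\text{so}\qquad
\sum_j\gamma^jD_j\le C\sum_i\gamma^i\omega(b_i).
\end{equation}
The same decomposition gives $\|r(X_j,A_j)-r(Y_j,g(Y_j))\|_{L^2}\le C(b_j+D_j)$. Also $b_j\le C\omega(b_j)$ by \eqref{eq:omega}. By concavity of $\omega$ and then Cauchy--Schwarz,
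\[
\|G_\pi-G_g\|_{L^2}\le C\sum_j(1-\gamma)\gamma^j\omega(b_j)\le C\omega\Bigl(\sum_j(1-\gamma)\gamma^jb_j\Bigr)\le C\omega(\Delta(\pi,g)).
\]
This is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Step 1: Chaining through selectors.}
Let $\cF$ be a finite set of drifts with $\log(2|\cF|)\le H$. Suppose that every $f\in\cF$ satisfies \eqref{eq:close} with some $g_f\in\cG$. Using only Assumption~\ref{as:env}, we show that
\begin{equation}\label{eq:chain}
\E\max_{f\in\cF}|(P_n-P)G_f|\le C\left[\frac{\omega(h_{K,s})\sqrt H+I(s)}{\sqrt n}+\frac{s+H}n\right].
\end{equation}
Let $J$ be the largest integer with $2^{Jm}\le s$. For $0\le k\le J$, take the $2^{-k}$-net of (F1), and let $g_{f,k}$ be a point of it nearest to $g_f$. Then
\[
G_f=G_{g_{f,0}}+\sum_{k=1}^J\bigl(G_{g_{f,k}}-G_{g_{f,k-1}}\bigr)+\bigl(G_f-G_{g_{f,J}}\bigr).
\]
We apply (F2) to each term.
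\begin{itemize}
\item The first term ranges over at most $C$ functions. It contributes at most $Cn^{-1/2}\le C\omega(1)n^{-1/2}$.
\item The $k$th difference ranges over at most $\exp(C2^{km})$ functions. Since $\|g_{f,k}-g_{f,k-1}\|_\infty\le3\cdot2^{-k}$, Lemma~\ref{lem:stab} bounds its $L^2$ norm by $C\omega(2^{-k})$. It contributes at most $C[2^{km/2}\omega(2^{-k})/\sqrt n+2^{km}/n]$.
\item The last term ranges over at most $|\cF|$ functions. Since $(\zeta_j,B_j)$ is independent of $X_j$, \eqref{eq:close} gives $\Delta(f,g_{f,J})\le Ch_{K,s}+2^{-J}\le Ch_{K,s}$. It contributes at most $C[\omega(h_{K,s})\sqrt{H/n}+H/n]$.
\end{itemize}
Summing, and using $\sum_{k\le J}2^{km}\le2s$, proves \eqref{eq:chain}.

\medskip\noindent\textbf{Step 2: Comparison drift.}
By Lemma~\ref{lem:mr}, some $f_0\in\Fmr$ satisfies \eqref{eq:close} with $g=g^\star$. By \eqref{eq:perf} and Assumption~\ref{as:g},
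\begin{equation}\label{eq:f0}
\cR(f_0)\le Ch_{K,s}^2\le C(K^{-1}+s^{-2/m}).
\end{equation}
A maximizer $\widehat f$ of $\widehat V_n$ over any class $\cF$ containing $f_0$ satisfies
\begin{equation}\label{eq:erm}
\cR(\widehat f)\le\cR(f_0)+2\sup_{f\in\cF}|(P_n-P)G_f| .
\end{equation}
Apply \eqref{eq:chain} with $\cF=\Fmr$ and $H=Cs$, and then (F3). This proves \eqref{eq:main}.

\medskip\noindent\textbf{Step 3: Choice of $s$.}
Let $s=s_n$, so that $h_n^{-m}\le s\le2h_n^{-m}$. By \eqref{eq:hn}, $\sqrt{s/n}\le\sqrt2\,h_n^2/\omega(h_n)$. Then \eqref{eq:omega} gives $s/n\le Ch_n^2$ and
\[
\omega(h_{K,s})\sqrt{s/n}\le\sqrt2\max\{h_n^2,\ h_nh_{K,s}\}\le C(h_n^2+K^{-1}).
\]
The $k$th term of $I(s)$ is of order $2^{k(m/2-\alpha)}$, times $1+k$ if $\gamma L=1$. The last term is of order $h_n^{-m/2}\omega(h_n)=\sqrt n\,h_n^2$. If $m>2\alpha$, the sum is of the order of its last term. If $m=2\alpha$, it is at most $C\log(en)$ times its last term. If $m<2\alpha$, it is bounded. In all cases $I(s)/\sqrt n\le C\chi_n\varepsilon_n$, which proves \eqref{eq:rate}. \qed

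\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

Both classes contain the drift $f_0$ of \eqref{eq:f0}. Put $Z_f=G_{g^\star}-G_f$. Then $PZ_f=\cR(f)$ and $P_nZ_{\widehat f}\le P_nZ_{f_0}$. Apply (F2), bounding the cardinality by \eqref{eq:card} or by Lemma~\ref{lem:mr}. With probability at least $1-\delta$, every $f$ in the class satisfies
\begin{equation}\label{eq:bern}
|P_nZ_f-\cR(f)|\le C\bigl(\|Z_f\|_{L^2}\sqrt p+p\bigr).
\end{equation}
We may assume $p\le1$, since $\cR$ is bounded. As $Z_f$ is bounded, (i) follows.

Under \eqref{eq:lowergap}, identity \eqref{eq:perf} gives $\cR(f)\ge\lambda\Delta(f,g^\star)^2$. Lemma~\ref{lem:stab} then gives
\[
\|Z_f\|_{L^2}\le C\omega\bigl(\sqrt{\cR(f)}\bigr).
\]
Let $z=\sqrt{\psi(p)}$. From $z^2=\omega(z)\sqrt p$ and \eqref{eq:omega} we get $z\le1$, $p\le Cz^2$, and $\omega(y)\sqrt p\le\max\{z^2,yz\}$ for all $y\ge0$. So the right side of \eqref{eq:bern} is at most $\frac12\cR(f)+Cz^2$. Consequently
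\[
\tfrac12\cR(\widehat f)-Cz^2\le P_nZ_{\widehat f}\le P_nZ_{f_0}\le\tfrac32\cR(f_0)+Cz^2,
\]
and (ii) follows from \eqref{eq:f0}. \qed

\subsection{Proof of Theorem~\ref{thm:dis}}\label{app:dis}

\textbf{Step 1: Dissipative policies are close to selectors.}
For $f\in\Fdis$, let $g_f(x)=\phi_T$, where $\dot\phi_t=f(t,\phi_t,x)$ and $\phi_0=0$. If $\tilde\phi$ is the solution at $x'$, dissipativity gives, for almost every $t$,
\begin{align*}
\tfrac d{dt}\|\phi_t\|&\le-\nu K\|\phi_t\|+K\ell_1,\\
\tfrac d{dt}\|\phi_t-\tilde\phi_t\|&\le-\nu K\|\phi_t-\tilde\phi_t\|+K\ell_2\|x-x'\|,\\
\tfrac d{dt}\E\|\bar a_t-\phi_t\|^2&\le-2\nu K\,\E\|\bar a_t-\phi_t\|^2+d\Lambda .
\end{align*}
Thus $\|g_f\|_\infty\le\ell_1/\nu$, $\mathrm{Lip}(g_f)\le\ell_2/\nu$, and $(f,g_f)$ satisfies \eqref{eq:close}. Condition \eqref{eq:Phi} remains true with $(L',\ell_2/\nu)$ in place of $(L,L_g)$. So \eqref{eq:chain} holds for every finite subset of $\Fdis$, with $\omega'$ in place of $\omega$, including in the definition of $I$.

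\medskip\noindent\textbf{Step 2: Reduction to a finite class.}
Note that $s\le n$. In case (a), \eqref{eq:card} lets us take $H=Cs\log^3(en)$. We show that the same $H$ works in case (b).

For $f=K\Psi$ and $\tilde f=K\tilde\Psi$, put $\mathsf d(f,\tilde f)=\sup_{t,a,x}\|\Psi-\tilde\Psi\|/(1+\|a\|)$. Suppose the two networks have the same architecture and their parameters differ by at most $\epsilon$. Each layer is $(es)^C$-Lipschitz with bias at most $(es)^C$. Replacing the layers one at a time therefore gives $\mathsf d\le\epsilon\exp(C\log^2(es))$. Take $\eta=n^{-1/\alpha'}$. For each architecture and sparsity pattern, partition the parameter box into cubes of side $\eta\exp(-C\log^2(es))$, and keep one member of $\Fdis$ from each cube that contains one. This gives an $\eta$-net for $\mathsf d$ of log-cardinality at most $Cs\log^3(en)$.

Let $M_t=\int_0^t\sigma(t')\,dB_{t'}$ and $S=1+\|\zeta\|+\sup_t\|M_t\|$, so that $\E S\le C$. The process $\bar a_t-M_t$ is absolutely continuous, and
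\[
\tfrac d{dt}\|\bar a_t-M_t\|\le-\nu K\|\bar a_t-M_t\|+K(\ell_1+\|M_t\|).
\]
Hence $1+\sup_t\|\bar a_t\|\le CS$. The noise cancels in the difference of two solutions. Whenever $\mathsf d(f,\tilde f)\le\eta$, the argument of Step 1 therefore gives, pathwise,
\[
\|A^f(x)-A^{\tilde f}(x')\|\le(\ell_2/\nu)\|x-x'\|+C\eta S .
\]
Let $S_j$ be the copy of $S$ at step $j$. The two state trajectories satisfy $\|X_{j+1}-\tilde X_{j+1}\|\le L'\|X_j-\tilde X_j\|+C\eta S_j$. Summing as in \eqref{eq:sumD}, and using $S_j\ge1$, we get
\[
|G_f-G_{\tilde f}|\le C\omega'(\eta)\sum_j\gamma^jS_j .
\]
The right side does not depend on the pair $(f,\tilde f)$, and its mean is at most $Cn^{-1/2}$. So $\E\sup_{f\in\Fdis}|(P_n-P)G_f|$ exceeds the corresponding quantity for the net by at most $Cn^{-1/2}$. The last display holds for every $\eta\in(0,1]$. The supremum is thus almost surely equal to one over a fixed countable dense subset, and (F3) applies.

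\medskip\noindent\textbf{Step 3: Conclusion.}
Put $h=s^{-1/m}\asymp n^{-1/(m+4-2\alpha')}$. Then $\sqrt{s/n}\asymp h^{2-\alpha'}$ and $\omega'(h)\le Ch^{\alpha'}\log(en)$. By \eqref{eq:omega},
\[
\omega'(h_{K,s})\sqrt{H/n}\le Ch_{K,s}\,h\log^{5/2}(en)\le C\bigl(K^{-1}+h^2\log^5(en)\bigr).
\]
Also $H/n\le Ch^2\log^3(en)$ and $I(s)/\sqrt n\le C(h^2+n^{-1/2})\log^2(en)$. Both classes contain $f_0$. We conclude by \eqref{eq:chain}, (F3), \eqref{eq:f0} and \eqref{eq:erm}, adding $n^{-1/2}$ for approximate maximization. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Take $\gamma=1/2$, $\sigma\equiv1$, $\mu_0=N(0,1)$, $\rho=\delta_0$ and $R_0=3$. Let $E\subset\R$ be a dense $G_\delta$ set of Lebesgue measure zero, and define
\[
r(x,a)=x-\tfrac14(a^2\wedge1),\qquad\Phi(x,a,u)=\mathbf 1\{a>1,\ a-u\in E\}.
\]
For each $(x,a)$ we have $\Phi(x,a,U)=0$ almost surely. Hence $g^\star=0$, the Bellman gap is $\frac14(a^2\wedge1)$, and all assumptions hold. The return is
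\[
G_f=\sum_{j\ge0}2^{-j}Z_j,\qquad Z_j:=\tfrac12X_{j+1}-\tfrac14(A_j^2\wedge1)\le\tfrac14\mathbf 1\{A_j>1\}.
\]
It follows that
\begin{equation}\label{eq:cup}
\widehat V_n(f)\le\tfrac14P_n(A_0^2\wedge1)+\tfrac14\qquad\text{for every }f.
\end{equation}

For $z\in(2,3)$, the drift $K(z-a)$ lies in $\cF_{K,s}$. Its action at step $j$ of scenario $i$ is $A_{ij}=z(1-e^{-KT})+N_{ij}$. Here the $N_{ij}$ are i.i.d.\ centered Gaussians of variance at most $C/K$, and they do not depend on $z$. Take $K$ so large that $e^{-KT}\le1/4$ and $\mathbb P(N_{ij}\le-1/2)\le1/8$.

By Baire's theorem, for every realization there is $z\in(2,3)$ with $A_{ij}-U_{ij}\in E$ for all $i,j$. For this $z$ we have $Z_{ij}\ge\frac14-\frac12\mathbf 1\{N_{ij}\le-1/2\}$. The law of large numbers now gives $\liminf_n\sup_f\widehat V_n(f)\ge3/8$ almost surely. By \eqref{eq:cup}, the first actions of $\widehat f_n$ satisfy $\liminf_nP_n(A_0^2\wedge1)\ge1/2$.

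For fixed $K$ and $s$, the network parameters range over finitely many compact boxes. Since the noise is additive, Gronwall's inequality shows that $A^f(0;\zeta,B)$ is continuous in the parameters for every $(\zeta,B)$. A uniformly bounded class that is pointwise continuous in a compact parameter obeys the uniform strong law of large numbers \cite[Example 19.8]{vdv}. Hence $\liminf_nP(A_0^2\wedge1)\ge1/2$ along $\widehat f_n$. The term $j=0$ of \eqref{eq:perf} gives the claim. \qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $w\in[h_n,1]$. We construct instances on which every learner has risk at least $c\,\omega(w)/\sqrt{nw^m}$. Define
\begin{gather*}
c_r=\min\Bigl\{r_{\max},\frac{L_r}2,\frac{L_Q}2\Bigr\},\qquad
\eta=\min\Bigl\{\frac14,R_0,\frac{L_g}2,\frac L{4+2L_g}\Bigr\},\\
h=\frac w4,\qquad p=\frac{1-\gamma}{2\sqrt{nw^m}},\qquad
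\beta=\gamma c_r\frac{\omega(w)}{w^2\sqrt{nw^m}} .
\end{gather*}
Any smaller positive constant $\eta$ would also do. By \eqref{eq:omega} and \eqref{eq:hn}, $\beta\le\gamma c_r$, with equality at $w=h_n$. They also give $p\le(1-\gamma)h_n^2/(2\omega(h_n))\le1/2$. We write $\mathbf e$ for the first basis vector of $\R^m$ or $\R^d$.

\medskip\noindent\textbf{Step 1: Reward and amplifying segment.}
Let $\rho$ be uniform on $\cX$, and set
\[
r(x,a)=c_rx_1-\beta(\|a\|^2\wedge1),\qquad
\tau(y)=\min\bigl\{Ly,\ \tfrac14,\ L(\tfrac12-y)_+\bigr\}.
\]
The reward satisfies Assumption~\ref{as:env}. The map $\tau:[0,1]\to[0,\frac14]$ is $L$-Lipschitz and vanishes on $[\frac12,1]$. On $[0,\frac14]$ its $j$th iterate is $\min\{L^jy,\frac14\}$. For $y\in[0,\frac14]$ put
\[
W(y)=c_r\sum_{j\ge0}\gamma^j\min\{L^jy,\tfrac14\}=\frac{c_r\,\omega(4y)}{4(1-\gamma)} .
\]
Our choice of parameters gives
\begin{equation}\label{eq:calib}
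\gamma W(h)\,p=2\beta h^2 .
\end{equation}
The function $W$ is continuous, strictly increasing and concave, with $W(0)=0$. Its inverse is therefore convex. Comparing with the chord over $[W(h)/2,W(h)]$ shows that $W^{-1}$ is $2h/W(h)$-Lipschitz on $[0,W(h)/2]$.

\medskip\noindent\textbf{Step 2: Transitions.}
Choose $M=\lfloor1/w\rfloor^m\ge(2w)^{-m}$ disjoint open balls $\mathcal B_1,\dots,\mathcal B_M$ of radius $h$ inside $[\frac12,1]^m$, with centers $z_k$. Let $\phi_k(x)=(1-\|x-z_k\|/h)_+$. Let $[a_1]_h$ be the first coordinate of $a$, clipped to $[-h,h]$. For $\vartheta=\pm1$, put $S(\vartheta,u)=1$ if $u\le(1+p\vartheta)/2$, and $S(\vartheta,u)=-1$ otherwise. For $\theta\in\{\pm1\}^M$ define
\begin{align*}
q_\theta(x,a,u)&=\sum_{k=1}^M\phi_k(x)\Bigl(1+S(\theta_k,u)\frac{[a_1]_h}h\Bigr)\in[0,2],\\
\Phi_\theta(x,a,u)&=\Bigl[\tau(x_1)+W^{-1}\bigl(\eta W(h)\,q_\theta(x,a,u)\bigr)\Bigr]\mathbf e .
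\end{align*}
In each formula the summands are nonnegative and at most one is nonzero, so each sum is also a maximum. Thus $q_\theta$ is $(2/h)$-Lipschitz in $x$ and $(1/h)$-Lipschitz in $a$. The argument of $W^{-1}$ lies in $[0,W(h)/2]$. Hence, for every $u$,
\begin{equation}\label{eq:hardlip}
\|\Phi_\theta(x,a,u)-\Phi_\theta(x',a',u)\|\le\max\bigl\{L\|x-x'\|,\ 4\eta\|x-x'\|+2\eta\|a-a'\|\bigr\}.
\end{equation}
Since $\eta(4+2L_g)\le L$, this implies \eqref{eq:Phi}.

Every next state lies on the segment $[0,\frac14]\mathbf e$. There the transition is $y\mathbf e\mapsto\tau(y)\mathbf e$, whatever the action, the seed and $\theta$. In particular $V^\star(y\mathbf e)=W(y)$ on the segment.

\medskip\noindent\textbf{Step 3: Bellman gap.}
Let $y(x)=\eta h\sum_k\theta_k\phi_k(x)$ and $g_\theta(x)=y(x)\mathbf e$. Then $|y|\le\eta h\le h/4$ and $\mathrm{Lip}(g_\theta)\le2\eta$, so $g_\theta\in\cG$. By Step 2,
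\[
V^\star(\Phi_\theta(x,a,u))=W(\tau(x_1))+\eta W(h)\,q_\theta(x,a,u).
\]
Using $\E S(\vartheta,U)=p\vartheta$ and \eqref{eq:calib}, we find that $Q^\star(x,a)$ equals a function of $x$ minus $\beta\,\Gamma(x,a)$, where
\[
\Gamma(x,a)=y(x)^2-2y(x)[a_1]_h+\bigl(\|a\|^2\wedge1\bigr).
\]
Write $D=\|a-g_\theta(x)\|$. We distinguish two cases.
\begin{itemize}
\item If $\|a\|\le1$, then $\Gamma=D^2+2y(x)(a_1-[a_1]_h)$. The last term vanishes unless $b:=|a_1|-h>0$. In that case its absolute value is at most $hb/2$, while $D^2\ge(b+3h/4)^2\ge3hb$. So $\frac56D^2\le\Gamma\le\frac76D^2$.
\item If $\|a\|>1$, then $|y|\le1/16$ and $h\le1/4$ give $|\Gamma-1|\le1/16$ and $D\ge15/16$.
\end{itemize}
In both cases $\frac12(D^2\wedge1)\le\Gamma\le2D^2$. Hence $g_\theta$ is the optimal selector, and
\begin{equation}\label{eq:hardgap}
\tfrac\beta2\,(D^2\wedge1)\le V^\star(x)-Q^\star(x,a)\le2\beta D^2\le L_QD^2 .
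\end{equation}
All these MDPs belong to $\mathfrak M$. For $w=h_n$ we have $\beta/2=\lambda_0$, so they belong to $\mathfrak M_\lambda$.

\medskip\noindent\textbf{Step 4: What the learner observes.}
Because the learner sees the seeds, we scramble them. Let $N=n^2$. For $v=(v_0,\dots,v_N)\in[0,1]^{N+1}$, let $\Pi_v(u)$ be the fractional part of $Nu+v_{\lfloor Nu\rfloor}$. This map preserves the uniform law. So the simulator $\Phi_\theta(x,a,\Pi_v(u))$ has the same transition kernel as $\Phi_\theta$, and it also satisfies \eqref{eq:hardlip}. Draw $\theta$ and $v$ uniformly and independently. It suffices to bound the risk averaged over this prior.

For scenario $i$, put $S_i=S(\theta_k,\Pi_v(U_{i,0}))$ if $X_{i,0}\in\mathcal B_k$, and $S_i=0$ if $X_{i,0}$ lies in no ball. By Step 2, the states produced by any action sequence on scenario $i$ are determined by those actions and $(X_{i,0},S_i)$, through a map that does not involve $(\theta,v)$. Neither $r$ nor $\rho$ involves $(\theta,v)$.

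Let $\mathcal U$ collect the learner's randomness and all scenario variables except the initial states. Let $\mathcal E$ be the event that the integers $\lfloor NU_{i,0}\rfloor$, $i\le n$, are distinct. It is determined by $\mathcal U$, and $\mathbb P(\mathcal E)\ge1-\binom n2/N\ge1/2$.

Condition on a value of $\mathcal U$ in $\mathcal E$. The variables $\Pi_v(U_{i,0})$ use distinct coordinates of $v$, so they are i.i.d.\ uniform. Given $\theta$, the pairs $(X_{i,0},S_i)$ are thus i.i.d.\ with a law $\mathbb Q_\theta$ under which $X_{i,0}$ is uniform and, on $\mathcal B_k$, $S_i$ is a sign of mean $p\theta_k$. The output $\widehat\pi$ is a function of these $n$ pairs.

Each ball has volume at most $(2h)^m\le w^m/2$. If $\theta$ and $\theta'$ differ in one coordinate, then
\[
\mathrm{KL}\bigl(\mathbb Q_\theta^{\otimes n}\,\|\,\mathbb Q_{\theta'}^{\otimes n}\bigr)\le\frac{nw^m}2\,p\log\frac{1+p}{1-p}\le2nw^mp^2\le\frac12 .
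\]
By Pinsker's inequality, the total variation distance between these laws is at most $1/2$.

\medskip\noindent\textbf{Step 5: Assouad's argument.}
Keep only the term $j=0$ in \eqref{eq:perf} and use \eqref{eq:hardgap}. This gives $\cR(\pi)\ge\sum_k\mathcal L_k(\pi,\theta_k)$, where
\[
\mathcal L_k(\pi,\vartheta)=\frac\beta2\int_{\mathcal B_k}\int\bigl(\|a-\vartheta\eta h\phi_k(x)\mathbf e\|^2\wedge1\bigr)\,\pi(da\mid x)\,dx .
\]
Every action is at distance at least $\eta h\phi_k(x)\le1$ from one of the two points $\pm\eta h\phi_k(x)\mathbf e$. So every policy satisfies
\[
\mathcal L_k(\pi,1)+\mathcal L_k(\pi,-1)\ge\frac\beta2\,\eta^2h^2\int\phi_k^2\,dx\ge c\beta h^{m+2}.
\]
Pair each $\theta$ with the vector $\theta'$ obtained by flipping $\theta_k$. Integrate the last inequality against the minimum of the two sampling laws, which has mass at least $1/2$. We get
\[
\E_\theta\mathcal L_k(\widehat\pi,\theta_k)+\E_{\theta'}\mathcal L_k(\widehat\pi,\theta_k')\ge c\beta h^{m+2}.
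\]
Average over $\theta$, sum over $k$, and use $\mathbb P(\mathcal E)\ge1/2$. The averaged risk is at least
\[
cM\beta h^{m+2}\ge c\beta w^2\ge c\,\frac{\omega(w)}{\sqrt{nw^m}} .
\]
The choice $w=h_n$ gives $ch_n^2$ on $\mathfrak M_\lambda\subset\mathfrak M$. The choice $w=1$ gives $cn^{-1/2}$ on $\mathfrak M$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}\label{app:cor}

\textbf{Step 1: Upper bounds.}
Use the maximizer over $\Fmr$ with $s=s_n$. For $\mathfrak M$, integrate \eqref{eq:rate} over $\delta$. For $\mathfrak M_\lambda$, integrate Theorem~\ref{thm:generic}(ii), using
\[
\psi\Bigl(\frac{s_n+\log(2/\delta)}n\Bigr)\le\bigl(2+\log(2/\delta)\bigr)\,\psi\Bigl(\frac{h_n^{-m}}n\Bigr)=\bigl(2+\log(2/\delta)\bigr)h_n^2 .
\]

\medskip\noindent\textbf{Step 2: Lower bounds.}
By Theorem~\ref{thm:lower}, it remains to find an MDP in $\mathfrak M_\lambda$ on which every policy of budget $K$ has value gap at least $c/K$. Take $\Phi\equiv0$ and $r(x,a)=-c_r(\|a\|^2\wedge1)$. We must show that $\E[\|\bar a_T\|^2\wedge1]\ge c/K$ at every state. For large $K$ this is a case of \cite[Proposition 3.3]{vxzz}. We give a short proof for all $K\ge1$, using their idea of a final time window.

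Choose $c_1\in(0,T]$ with $4(e^{c_1}-1)\sqrt\Lambda\le\sqrt\kappa$, and put $t_0=c_1/K$. Condition on the past at time $T-t_0$; all norms below are conditional. Let $z$ be the value at time $T$ of the noiseless flow started from $\bar a_{T-t_0}$. Let $M$ be the stochastic integral in \eqref{eq:sde} over $[T-t_0,T]$, and let $M^*$ be the running maximum of its norm. Gronwall's inequality gives
\[
\|\bar a_T-z-M\|\le(e^{c_1}-1)M^* .
\]
The Doob and Burkholder--Davis--Gundy inequalities give $\|M^*\|_{L^2}\le2\sqrt{d\Lambda t_0}$ and $\|M^*\|_{L^4}\le C\sqrt{t_0}$. Put $b^2=\|z\|^2+d\kappa t_0$. Since $M$ is centered, $\|z+M\|_{L^2}\ge b$. Hence $\|\bar a_T\|_{L^2}\ge b/2$ and $\|\bar a_T\|_{L^4}\le Cb$. By the Paley--Zygmund inequality, with conditional probability at least $c$ we have
\[
\|\bar a_T\|^2\ge\frac{b^2}8\ge\frac{d\kappa c_1}{8K}.
\]
Taking expectations completes the proof. \qed

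\end{document}
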